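# A Staircase in the Running Time of Complete Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete differencing is a standard exact algorithm for number partitioning. We determine how many nodes it generates on $N$ independent, uniformly distributed $B$-bit numbers, up to a factor $N^{o(1)}$ and with probability tending to one. In the hard phase, outside the critical window, the answer is $2^NN^{-5/2}$. If $B/N$ tends to a limit strictly between $2^{-j}$ and $2^{1-j}$, for some $j=1,2,\dots$, the answer is $2^BN^{-j-2}$. For this algorithm the easy phase therefore splits into infinitely many phases.

---

Phase transitions in random optimization problems show up as peaks in the running time of search algorithms. Even where the transition is well understood, the shape of the peak is mostly known from simulations. In this letter we calculate the running time on both sides of the peak for number partitioning.

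Given positive numbers $a_1,\dots,a_N$, the task is to choose signs $s_i=\pm1$ that minimize the residue
$$E=\Big|\sum_i s_ia_i\Big|.$$
This is one of the basic NP-hard problems [1]. We take the $a_i$ independent and uniform on $\{\Delta,2\Delta,\dots,1\}$, with $\Delta=2^{-B}$. A partition is *perfect* if $E\le\Delta$.

The heuristic of Karmarkar and Karp [2] repeatedly replaces the two largest numbers by their difference. Korf's complete differencing algorithm, CKK [3], adds a second branch, in which they are replaced by their sum. A node is *terminal* if its largest number is at least the sum of the others, since its best residue is then evident. CKK searches depth first, difference before sum, does not branch at terminal nodes, and stops when it finds a perfect partition. Let $T$ be the number of nodes it generates. The usual shortcut for lists of at most four numbers changes $T$ by a bounded factor.

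Korf [3] and Gent and Walsh [4] observed that, at fixed $B$, the running time first grows with $N$ and then falls. Mertens [5] placed the onset of perfect partitions at $B=N-\frac12\log_2N+O(1)$ and identified it with the peak. Borgs, Chayes and Pittel [6] established this threshold rigorously. Mertens later asked whether the easy phase has an inner structure, and studied the point, at $B/N\to0$, where backtracking becomes unnecessary [7].

The first descent of CKK was analyzed by Yakir [8]. Boettcher and Mertens [9] described it, non-rigorously, as a sequence of sweeps, each of which halves the list. This is the closest precursor of the staircase below. Lower bounds are known for ordinary branch and bound on knapsack problems [10,11], but we know of no average-case analysis of the CKK tree itself. We ask by how much the running time falls, and where.

**Theorem.** *Let $N\to\infty$. With probability tending to one:*

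*(a) If $B-N+\frac12\log_2N\to\infty$, then $T=2^NN^{-5/2+o(1)}$.*

*(b) If $B/N\to\kappa$ with $2^{-j}<\kappa<2^{1-j}$ for an integer $j\ge1$, then $T=2^BN^{-j-2+o(1)}$.*

We write $c,C$ for positive constants and $\langle\cdot\rangle$ for averages. A quantity is *negligible* if it decays faster than every power of $N$. An event holds *w.h.p.* if its probability tends to one, and *w.o.p.* (with overwhelming probability) if its complement has negligible probability. We put
$$J=\lceil(\log N)^{2/3}\rceil,\qquad L=\exp\big((\log N)^{3/4}\big).$$
An interval consists of consecutive multiples of $\Delta$, and its length is $\Delta$ times their number. Equal numbers are ordered by their labels. Since $\Delta$ is exponentially small, we do not record whether endpoints are included.

**A random path.** As in Knuth's method for estimating tree sizes [12], we descend by tossing a fair coin at each node. We continue through terminal nodes, whose descendants are all terminal. The last number is the residue $E$ of a uniformly random partition.

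Call the largest number $W$ the *walker* and the remaining numbers the *pile*. Let $x\ge x'$ be the two largest pile elements, and call $x$ the *pivot*. If $W\pm x\ge x'$, the result is the new walker. Otherwise a *restart* occurs: $x'$ becomes the walker, and the *offspring* $W-x$ joins the pile with the label of the pivot. Successive pile elements with the same label form a *lineage*.

Elements leave the pile in decreasing order. The *level* $\lambda$ is the smaller of the walker and the last element to have left, and initially $\lambda=W$. It never increases, and it bounds the pile from above.

A *box state* is a list with a given walker whose pile elements $x_i$ are independent and uniform on given intervals $I_i\subset[0,W]$, their *boxes*. The input is a box state once its maximum is revealed.

At each step we reveal the coin, the label of the pivot, and whether a restart occurs. If none occurs we reveal $x$. Otherwise we reveal $x'$ and its label, but not $x$. Let $\mathcal F_t$ be the information after $t$ steps.

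Given $\mathcal F_t$, the list is again a box state. Indeed, a step only conditions each untouched element to lie below the new level. In a restart it also confines the pivot, with box $I$, to
$$P=I\cap\big(\max(x',W-x'),\,\lambda\big),\tag{1}$$
so that the offspring is uniform on $W-P$. We call $W-P$ its *birth box*. The birth boxes of the initial elements are their initial boxes.

A box is *anchored* if its left endpoint is $0$. An *$(n,h)$-class* is a set of at least $n$ elements with anchored boxes of length between $h$ and $2h$, where $h$ is a power of two. For an initial box state with $k$ numbers put
$$Q=\Big(\sum_i|I_i|^{-1/2}\Big)^2,\qquad \sigma^2=\sum_i\langle x_i^2\rangle .$$
The state is *regular* if $cN\le k\le N$, $W\le1$, $Q\le N^C$ and $\sum_i|I_i|^2\ge W^2\log^3N$. Let $\mathcal N$ be the size of its whole tree, cut at the terminal nodes. Most of our work goes into the following estimate.

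**Proposition.** *Suppose a regular box state contains an $(n,h)$-class with $n\ge L^3$, and put $q=n^2/h$. Then w.h.p.*
$$N^{-o(1)}\le \mathcal N\,\frac{\sigma Q}{2^k}\le N^{o(1)}\,(Q/q)^{3/2}.\tag{2}$$

We first count small residues, by the second moment method of [13,6].

**Lemma 1.** *In a regular box state, each value of $E$ has probability at most $C\Delta/\sigma$. Let $\eta\le W$ be a positive even multiple of $\Delta$, and let $Z$ be the sum of $(1-E/\eta)_+$ over the $2^{k-1}$ partitions. Then $\langle Z\rangle\sim2^{k-1}\eta/(\sqrt{2\pi}\sigma)$. If this diverges, $Z/\langle Z\rangle\to1$ in probability.*

*Proof.* For $|\xi|\le1/W$, the characteristic function of $\pm x_i$ is at most $\exp(-c\xi^2\langle x_i^2\rangle)$ in modulus. For $1/W\le|\xi|\le\pi/\Delta$ it is bounded both by $\exp(-c|I_i|^2/W^2)$ and by $C/(|\xi||I_i|)$. All boxes have length at least $1/Q$, so the second range contributes negligibly to Fourier inversion. This gives the uniform bound and a local Gaussian limit, hence the first moment.

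For two partitions write the signed residues as $X+Y$ and $X-Y$. Here $X$ collects the walker and the elements on which the signs agree. For all but a negligible fraction of the splits, each side carries a fraction $\frac12+o(1)$ of both $\sigma^2$ and $\sum|I_i|^2$. The local limit then applies to the independent sums $X$ and $Y$.

The two residues have equal parity, and the weight $(1-|\cdot|/\eta)_+$ sums to $\eta/2\Delta$ on each parity class. These splits therefore contribute $(1+o(1))\langle Z\rangle^2$ to $\langle Z^2\rangle$. In any other split with a pile element on each side, the point probabilities of $(X,Y)$ are at most $Q^2\Delta^2$, so these splits contribute $o(\langle Z\rangle^2)$. The two remaining splits contribute at most $2\langle Z\rangle$. ∎

**Restarts are rare.** In the next three lemmas the list is fixed, with at most $N$ numbers and pile elements at most $1$. Only the coins are random. The *rank* of a pile element is its position from the top. An element of value $y$ is *hit* if $W\le2y$ just after the step in which it leaves the pile. The pivot of a restart is always hit.

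**Lemma 2.** *An element $e$ of value $y>0$ and rank $t$, with no pile element above $2y$, is hit with probability at most $C/\sqrt t$.*

*Proof.* Rescale to $y=1$, and stop when the rank $s$ of $e$ is first at most $2$. If $e$ is hit, then $W\le5$ at that time. Put
$$F=\int(1-5|\xi|)_+\cos(\xi W)\prod_{i\le s}\cos(\xi x_i)\,d\xi,$$
where the product runs over the top $s$ pile elements. As an average of the Fejér kernel, $F$ is nonnegative. Also $F\le Cs^{-1/2}$, and $F\ge cs^{-1/2}$ when $W\le5$.

Replacing $W,x$ by $W\pm x$ preserves the mean of $F$. The only other change occurs when an offspring falls below $e$. Its cosine is then deleted, which raises $F$ by $O(s^{-3/2})$.

After a restart the walker is at least $1$ and takes steps of prescribed sizes in $[1,2]$. By the gambler's ruin estimate, it is at least $2$ after each of the next $s$ steps with probability at least $c/\sqrt s$. So the mean number of restarts at ranks at most $s$, given that there is one, is $O(\sqrt s)$.

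For $s=2,4,8,\dots$, let $p(s)$ be the probability that at some time the rank is at most $s$ and $W\le5$. Stop at the first such time, omitting a deletion in the last step. This gives
$$\frac{p(s)}{\sqrt s}\le\frac C{\sqrt t}+C\sum_{s'=2s,4s,\dots}\frac1{\sqrt{s'}}\,\frac{p(s')}{\sqrt{s'}},$$
with $s'\le2t$. The discrete Gronwall inequality yields $p(2)\le C/\sqrt t$. ∎

For an integer $K\ge2$, divide $(0,1]$ into *blocks* $(2^{-(i+1)/K},2^{-i/K}]$. A block is *entered* as soon as no pile element lies above it. The elements present at that time are *old* for this block. Any later element of the block comes from an *internal* restart, meaning one whose pivot and offspring lie in the same block.

Let $t(e)$ be the rank of $e$ when its block is entered, or at its birth if that is later. From that moment, $e$ is hit with probability at most $C/\sqrt{t(e)}$.

Suppose $m$ old elements of a block are marked when it is entered. From any later state, the mean number of marked hits is at most $C\sum_{i\le m}i^{-1/2}$. Iterating Markov's inequality shows that w.o.p.
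$$\#\{\text{marked hits}\}\le\sqrt m\,\log^2N.\tag{3}$$

**Lemma 3.** *Consider a restart with pivot in a given block. The next restart can be internal to this block only if it comes more than $K/2$ steps later. It is internal to this block with probability $O(K^{-1/2})$.*

*Proof.* Let $u$ be the lower end of the block, and suppose the next restart is internal to it. The new walker $x_0$ and the pivots $x_1\ge x_2\ge\dots$ up to that restart lie in $(u,u+u/K]$. Every result $x_0\pm x_1\pm\dots\pm x_i$ exceeds $u$.

For $i\le K/2$, this forces the corresponding sum of signs $1\pm1\pm\dots\pm1$ to be positive. Summation by parts then shows that the result is at least $x_i$, so step $i$ is not a restart. The sums of signs stay positive for $K/2$ steps with probability $O(K^{-1/2})$. ∎

Now fix an interval $I$. Let $W_t,x_t,\lambda_t$ be the walker, the top of the pile and the level at time $t$, and put
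$$P_t=I\cap\big(\max(x_t,W_t-x_t),\,\lambda_t\big).$$
By (1), these are the values in $I$ at which an additional element could be the pivot of a restart at time $t$.

**Lemma 4.** *If $|I|\ge N^{-C}$, then $\big\langle\sum_t|P_t|^{1/2}\big\rangle\le C|I|^{1/2}\log^3N$.*

*Proof.* The set $P_0$ and the sets shorter than $|I|/N^2$ contribute at most $2|I|^{1/2}$. If $t\ge1$ and $P_t\neq\emptyset$, then $W_t<2\lambda_t$. So the last element $z$ to have left was hit, and $P_t\subset(x_t,z)$.

Fix $\ell\ge|I|/N^2$, a large constant $K$ and a block, and put $b=|I|/\ell$. We show that on average $O(\sqrt b\log N)$ sets have $|P_t|\ge\ell$ and $z$ in this block. Summing over the $O(\log N)$ relevant blocks and over dyadic $\ell$ then proves the lemma.

Call a gap between consecutive old elements, or below the last one, *long* if it meets $I$ in length at least $\ell$. There are at most $b$ long gaps. For $e$ in the block, let $\delta(e)$ count the old elements after $e$ and before the first long gap reaching below $e$, with $\delta(e)=\infty$ if there is no such gap. Put $\omega(e)=(K+\delta(e))^{-1/2}$. Every $z$ that we have to count has $\omega(z)=K^{-1/2}$.

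The sum of $\omega^2$ over old elements is $O(b\log N)$. By Lemma 2 and the Cauchy–Schwarz inequality, the old elements that are hit have mean total weight $O(\sqrt b\log N)$.

If an internal restart has pivot $e$ and offspring $e'$, then $\delta(e)\le t(e')+\delta(e')$. Hence
$$\frac{\omega(e')}{\sqrt{t(e')}}\le\Big(\frac2{\min(t(e'),K)}\Big)^{1/2}\omega(e).\tag{4}$$
Let $\Omega$ be the mean total weight of the pivots of internal restarts. By Lemma 3, $e'$ can itself be such a pivot only if $t(e')>K/2$. Therefore
$$\Omega\le C\sqrt b\log N+CK^{-1/2}\Omega,$$
and $\Omega=O(\sqrt b\log N)$ for large $K$. By (4), the elements that are hit but not old have mean total weight $O(\Omega)$. ∎

**The lower bound.** We return to a regular box state. An element is *$w$-marginal* if it lies within $w$ of an endpoint of its birth box. This includes every element whose value or birth-box length is at most $w$. Let $m(w)$ be the number of lineages that ever have a $w$-marginal member. The pile never contains more than $m(w)$ such elements.

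**Lemma 5.** *For $w\ge N^{-C}$, w.o.p. $m(w)\le2J+L\sqrt{Qw}$.*

*Proof.* We first show that w.o.p. fewer than $J$ lineages have more than $J$ restarts with pivot at least $w$. Take $K=\lceil e^{\sqrt{\log N}}\rceil$. Call $e$ *exceptional* if it is old for its block and $t(e)\le K/2$. There are $O(K^2\log N)$ exceptional elements above $w$.

Suppose the pivot $e$ of a restart has $t(e)\le K/2$ but is not exceptional. Then it was born internally, and by Lemma 3 its offspring is old for a lower block. So of any two successive pivots in a lineage, one is exceptional or has $t(e)>K/2$.

In the second case the lineage continues with probability $O(K^{-1/2})$. The probability that some lineage makes its first $J/2$ restarts without an exceptional pivot is thus at most $N(C/\sqrt K)^{J/4-1}$. Moreover, every restart needs a minus sign. So the probability that $J$ lineages each make $J/2$ restarts after an exceptional member is at most $(CK^2\log N)^J2^{-J^2/2}$. Both bounds are negligible.

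It remains to bound the number $m'$ of lineages that reach a marginal member within $J$ restarts. Consider lists in which $p\le J$ pile elements are unknown, with birth boxes $I_1,\dots,I_p$, and all other numbers are fixed. Measure the unknown values by length and the coins by probability. Consider the event that all $p$ lineages reach a marginal member, using at most $g$ restarts of these lineages in total to get there. Let $f(p,g)$ be the least constant such that this event always has measure at most $f(p,g)\prod|I_i|^{1/2}$.

One possibility is that an unknown element is already marginal. Its value then lies in a set of length at most $\min(2w,|I_i|)\le\sqrt{2w|I_i|}$. We integrate over this value and treat it as fixed.

Otherwise all $|I_i|\ge w$. The first unknown element to leave the pile must be the pivot of a restart, and the new walker must be a known element. Until then the path agrees with that of the list without the unknown elements. So the new birth box is $W_t-P_t$ for some $t$, and Lemma 4 applies. Altogether
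$$f(p,g)\le J\sqrt{2w}\,f(p-1,g)+CJ\log^3N\,f(p,g-1),$$
with $f(0,g)=1$ and $f(p,-1)=0$. It follows that
$$f(J,J^2)\le w^{J/2}(CJ\log^3N)^{J+J^2}\le(Lw)^{J/2}.$$

Dividing by $\prod|I_i|$ turns measure into probability. Summing over the labels, we see that the $J$th factorial moment of $m'$ is at most $(LQw)^{J/2}$. Hence $\Pr(m'\ge J+L\sqrt{Qw})\le L^{-J/2}$, which is negligible. ∎

Take $\eta\sim1/(L^2Q)$. By Lemma 1, w.h.p. at least $c2^k\eta/\sigma$ paths end with $E\le\eta$. By Lemma 5 and Markov's inequality, w.h.p. at least half of these never have more than $3J$ pile elements of size at most $\eta$.

The residues below a terminal node are its best residue plus twice a subset sum of its pile. So at most $2^{3J}$ of these paths pass through any one terminal node. Since $2^{3J}L^2=N^{o(1)}$, this proves the lower bound in (2).

**The upper bound.** Paths with few restarts produce few small numbers and are pruned late. We must show that they are rare enough. Let $V$ be the sum of the squares of the pile elements.

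**Lemma 6.** *Fix a list with walker $W_0$ and $0<V_0\le N$, and let $v\ge N^{-C}$. Consider the event that the path reaches a list with $V\le v$ and $W\le\sqrt v$, and that until then*
$$\frac x{\sqrt V}\le\log^{-10}N\ \text{ at every step},\qquad\sum_{\rm restarts}\frac x{\sqrt V}\le\log^{-2}N.\tag{5}$$
*Up to a negligible term, its probability is at most $Cv\log^2N\big/\big(\sqrt{V_0}\,(W_0+\sqrt{V_0})\big)$.*

*Proof.* Put $U=V+v$, $z=W/\sqrt U$, $\beta=\log^{-2}N$, and
$$F=U^{-1}\phi(z+\beta),\qquad\phi(y)=ye^{-y^2/2}.$$
From a target list, $E\le3\sqrt v$ has probability at least $1/2$. From a list with $z>\log N$ it has negligible probability, by Hoeffding's inequality. We may therefore stop when $z>\log N$.

Let $\theta=x/\sqrt U$. Since $\phi''+y\phi'+2\phi=0$,
$$\tfrac12F_{WW}-F_U=-\frac{\beta\,\phi'(z+\beta)}{2U^2}\le\frac{CF}{U\log N}.$$
By Taylor's formula, the move $(W,U)\to(W\pm x,U-x^2)$ multiplies the mean of $F$ by at most
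$$1+C\theta^2/\log N+C\theta^3\log^6N.$$
The exchange in a restart multiplies $F$ by at most $\exp(C\theta/\beta)$.

We have $\sum\theta^2=O(\log N)$, so under (5) the product of all these factors is bounded. At a target list $F\ge c\beta/v$. Initially $F\le C/(\sqrt{V_0}(W_0+\sqrt{V_0}))$. Optional stopping, applied to $F$ divided by the product of the factors, gives the claim. ∎

Let $r=\lceil\log^2N\rceil$, and let $S$ be the event that the list is not terminal when $r$ numbers remain. Counting nonterminal nodes by depth gives
$$\langle\mathcal N\rangle\le2^{k+2}\big(\Pr(S)+2^{-r}\big).$$

Put $\eta_0=1/(N^2Q)$ and $M(A)=\langle1_A/(E+\eta_0)\rangle$. We write $\lesssim$ for an inequality up to a factor $L^{O(1)}$ and a negligible additive term.

If the pile ever holds $r$ elements of size at most $\eta$, then $S$ implies $E\le2r\eta$. So if this happens w.o.p. on an event $A$, and $\eta\ge\eta_0$, then
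$$\Pr(A\cap S)\lesssim\eta\,M(A).\tag{6}$$

Fix $\epsilon>0$. Let $t_0$ be a stopping time, and let $A\in\mathcal F_{t_0}$ be an event on which the list at time $t_0$ contains an $(n,h)$-class with $n\ge L^3$. With $q=n^2/h$, and $Q$ always referring to the initial state, we claim
$$\Pr(A\cap S)\lesssim N^\epsilon Q^{1/2}q^{-3/2}M(A).\tag{7}$$
By Lemma 1 the total mass of $M$ is $O(\sigma^{-1}\log N)$. Thus (7) with $t_0=0$, and Markov's inequality, give the upper bound in (2).

We have $n\le m(2h)$. By Lemma 5, $A$ is negligible unless $q\le L^3Q$, so we assume this. In particular $h\ge1/Q$. We prove (7) by an induction in which $h$ drops by a factor of at least $N^{\epsilon/2}$ at each stage. The number of stages is bounded.

Put $\rho=n/h$. By the Chernoff bound, w.o.p. on $A$,
$$\text{the class has at least }c\rho y\text{ members in }[y/2,y]\text{ for all }y\in[L/\rho,h].\tag{8}$$
If $n<N^\epsilon$, then (6) with $\eta=L/\rho=Ln/q$ already gives (7). Assume $n\ge N^\epsilon$.

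Let $t_1\ge t_0$ be the first time with $\lambda\le h$, and put $\bar V_t=\langle V_t\mid\mathcal F_t\rangle$. Use blocks with a large constant $K$. Let $t_2$ be the first later time at which one of the following happens:

- The level is at most $L^{12}/\rho$.
- A restart occurs, and it brings the number of restarts since $t_1$ with pivot in its block to at least $\sqrt{\bar V}/(\lambda L)$.

Between $t_1$ and $t_2$, (8) has three consequences. At least $c\rho\lambda$ elements have the full box $(0,\lambda)$. The level falls by at most a factor $2$ per step. Finally, $V\ge c\rho\lambda^3$, and in particular $V\ge cnh^2$ at $t_1$.

Bernstein's inequality now shows that $V$ and $\bar V$ agree w.o.p. up to a constant factor. Condition (5) holds as well. Indeed, every step has $x/\sqrt V\le CL^{-6}$, and the $i$th restart in a block before $t_2$ has $x/\sqrt V\le C/(iL)$.

Split $A$ into $O(\log^2N)$ events $A'\in\mathcal F_{t_2}$, according to the reason for stopping and the powers of two $u,v$ nearest to $\lambda,\bar V$ at $t_2$. Put $R=\sqrt v/u$. Apart from negligible events,
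$$R^2\ge c\rho u\ge cL^{12}.\tag{9}$$

Apply Lemma 6 at time $t_1$, with $Cv$ in place of $v$. Given the list at that time, the mean of $E$ is at most $W+\sqrt V$. Jensen's inequality therefore gives
$$\Pr(A')\lesssim vM(A)/(h\sqrt n).$$

Given $\mathcal F_{t_2}$, set aside one element with a full box. By the Berry–Esseen theorem, the signed sum of the others lies in any interval of length $2\lambda$ with probability $O(\lambda/\sqrt v)$. Adding that element back, each value of $E$ has probability $O(\Delta/\sqrt v)$. Thus $M(A')\lesssim\Pr(A')/\sqrt v$, and
$$M(A')\lesssim uR\,\rho^{5/2}q^{-3/2}M(A).$$

It therefore suffices to find $\mu$ such that
$$\Pr(A'\cap S)\lesssim N^\epsilon\mu M(A'),\qquad uR\,\rho^{5/2}\mu\lesssim Q^{1/2}.\tag{10}$$
Put $w=L^3u/R^2$. There are three cases.

*(i) The level has reached $L^{12}/\rho$.* By (8) we can use (6) with $\mu=\eta=2u\lesssim1/\rho$. Since $R^2\le Cm(2u)\lesssim1+\sqrt{Q/\rho}$ and $\rho\lesssim Q$, we get $uR\rho^{5/2}\mu\lesssim R\rho^{1/2}\lesssim Q^{1/2}$.

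In the other two cases, one block has seen at least $cR/L$ restarts.

*(ii) $L\sqrt{Qw}\ge R^2/L^3$.* Then $R^6\lesssim Qu$, and (9) gives $u^2\rho^3\lesssim Q$. Put $\eta=L^2/(\rho R)$.

After each restart, at least $c\rho W$ elements are uniform on $(0,W)$. So the next step creates an offspring of size at most $\eta$ with conditional probability at least $c\rho\eta$. These probabilities add up to at least $cL$. Hence w.o.p. the pile holds $r$ such offspring at $t_2$, and (6) gives (10) with $\mu=\eta$.

*(iii) $L\sqrt{Qw}<R^2/L^3$.* Mark an old element of the block if the second old element after it is $w$-marginal, or the third is more than $w$ below it. There are at most $m(w)+Cu/w\le CR^2/L^3$ marks. By (3), only $o(R/L)$ restarts have a marked pivot.

With each restart associate four elements: its pivot, the new walker, and the top two elements of the new pile. Any element is associated with at most four restarts. By Lemma 3, w.o.p. only a fraction $O(K^{-1/2})$ of the restarts in the block are internal. So for at least half of the restarts the pivot is unmarked, and the four elements are consecutive old elements of the block.

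W.o.p. at least a third of these restarts are followed by a minus sign. That step is again a restart. Its pivot is within $w$ of the walker and is not $w$-marginal, so its box reaches up to the walker. By (1), the offspring has an anchored box of length at most $w$.

By Lemma 5, at most $3J$ of these boxes are shorter than $\eta_0$. The pigeonhole principle then gives an $(n',h')$-class at $t_2$ with
$$n'=R/L^2\ge L^3,\qquad h'\le w\le CL^3/\rho\le hN^{-\epsilon/2}.$$
It satisfies $n'^2/h'\gtrsim R^4/u$. Split $A'$ according to $h'$ and apply the induction hypothesis. This gives $\mu=Q^{1/2}u^{3/2}R^{-6}$, and by (9),
$$uR\rho^{5/2}\mu=Q^{1/2}(\rho u/R^2)^{5/2}\le CQ^{1/2}.$$
This proves (7) and the Proposition. ∎

**The hard phase.** Once its maximum is revealed, the input is w.h.p. regular, with $Q$ and $q$ of order $N^2$ and $\sigma$ of order $\sqrt N$. Under the hypothesis of part (a), Lemma 1 with $\eta=2\Delta$ shows that w.h.p. there is no perfect partition. Thus $T=\mathcal N$, and (2) proves part (a).

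**The easy phase.** Here we need the lists on the first descent, where every sign is minus and the walker never increases.

We begin with a bound on their boxes. Fix all inputs except $a_i$. A *history* of lineage $i$ is the sequence of times at which it is the pivot of a restart. While the lineage stays in the pile, its history determines the evolution of all other numbers. At a stopping time, the values of $a_i$ with a given history correspond isometrically to the current box $I_i$. Each possible history therefore contributes $1$ to $\langle1/|I_i|\rangle$.

Suppose a history ends in a birth box with right endpoint $b$. Follow the list without this element. A further restart at time $t$ requires $W_t<2b$, and gives a right endpoint of at most
$$\min(W_t-x_t,x_t)\le W_t-W_{t+1}.$$
These new endpoints add up to at most $2b$. So at most $2^g/y$ histories of length $g$ end in a box that reaches above $y$. Each has at most $N$ extensions by one restart. Consequently, at any stopping time,
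$$\Big\langle\sum\nolimits_i'\,|I_i|^{-1}\Big\rangle\le2^{g+1}N^2/y,\tag{11}$$
where the sum runs over the lineages in the pile that have had at most $g$ restarts, all with pivots at least $y$.

We now prove the following statement by induction on $j\ge0$. Constants may depend on $j$, but not on $\epsilon$.

*$(A_j)$ For every small $\epsilon>0$, w.h.p., when the walker is first at most $N^{-j+\epsilon}$, the list has $(2^{-j}+o(1))N$ elements. All but $o(N)$ of them have anchored boxes of length at least $N^{-j-\epsilon}$.*

Call these anchored elements generation $j$. The statement $(A_0)$ is clear. Assume $(A_i)$ for all $i<j$.

By the Chernoff bound, generation $i$ has at least three members in $((1-N^{-\epsilon/2})z,z)$ for every
$$z\in[N^{-i-1+2\epsilon},\,N^{-i-\epsilon}].\tag{12}$$
It also has at least $N^{1-3\epsilon}$ members within a factor $2$ below the top of this range. When the first number in the range leaves the pile, the walker is at most $N^{-i+\epsilon}$. So a restart occurs within $2N^{2\epsilon}$ steps. From then until the walker leaves the range, every step is a restart with $W-x'\le N^{-\epsilon/2}W$.

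A lineage therefore has $O(1/\epsilon)$ restarts in the ranges (12). Outside them, we use that three successive members of a lineage satisfy $d_1\ge d_2+d_3\ge2d_3$. Put $y=N^{1-j-2\epsilon}$. It follows that each lineage has $O(\epsilon\log N)$ restarts with pivot at least $y/2$.

Consider the *sweep* from the time in $(A_{j-1})$ until the walker drops below $y$. All its pivots are at least $y/2$. By (11), at any prescribed time in the sweep, and at its end, w.h.p.
$$\sum_i|I_i|^{-1}\le N^{j+1+C\epsilon}.\tag{13}$$

At the start of the sweep, all but $o(N)$ numbers exceed $y$. Put $\gamma=N^{-j+2\epsilon}$. The walker starts at no more than $N^{1-j+\epsilon}$, so at most $N^{1-\epsilon}$ steps lower it by more than $\gamma$. Every other step is a restart whose birth box lies in $[0,\gamma]$.

This box is anchored if the preceding step was a restart and the pivot is not within $\gamma$ of the right end of the box it had when the sweep began. On average only $O(N^{3\epsilon})$ members of generation $j-1$ are that close to the right end. Thus all but $o(N)$ steps of the sweep replace two members of generation $j-1$ by one element with an anchored box of length at most $\gamma$.

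At the end of the sweep there are $(2^{-j}+o(1))N$ numbers. By (13), all but $o(N)$ of them have anchored boxes of length between $N^{-j-2C\epsilon}$ and $\gamma$, where we may take $C\ge2$. By the description of the range (12) for $i=j-1$, these remain untouched until the walker reaches $N^{-j+2C\epsilon}$. This proves $(A_j)$ with $2C\epsilon$ in place of $\epsilon$.

Now let $k/N\to\kappa\in(2^{-j},2^{1-j})$. The list of $k$ numbers occurs inside this sweep. It has order $N$ members of generation $j-1$, with boxes of length at least $y/2$, and order $N$ anchored offspring. By (13), the Cauchy–Schwarz inequality and the pigeonhole principle, it is w.h.p. regular and contains a class with $n\ge cN/\log N$, such that
$$N^{j+2-O(\epsilon)}\le q\le2Q\le N^{j+2+O(\epsilon)},\qquad\sigma=N^{3/2-j+O(\epsilon)}.$$

Choose integers $k_\pm=B+O(\log N)$ such that $2^{k_\pm}\Delta$ is of order $N^{3/2-j\pm C'\epsilon}$, with $C'$ a large constant. By Lemma 1, w.h.p. the list of size $k_-$ has no perfect partition and the list of size $k_+$ has one. By (2), both lists have trees of size $2^BN^{-j-2+O(\epsilon)}$. In particular they are not terminal, so CKK reaches them.

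The search exhausts the first tree and stops inside the second. Thus $\mathcal N(k_-)\le T\le N+\mathcal N(k_+)$. Letting $\epsilon\to0$ proves part (b). ∎

**Interpretation.** In experiments one fixes $B$ and varies $N$. Up to factors $B^{o(1)}$, the theorem says that $T$ climbs to $2^B/B^2$ just before the critical window. It then equals $2^B/B^3$ for $1<N/B<2$, it equals $2^B/B^4$ for $2<N/B<4$, and so on. We have not treated the crossovers at the ends of these ranges or the regime $B=o(N)$, and we have not determined the factor $N^{o(1)}$.

The exponents have a simple heuristic explanation. A random path through $n$ numbers of size $h$ restarts about $\sqrt n$ times. This leaves about $\sqrt n$ spacings of size $h/n$ in the pile. The map $(n,h)\to(\sqrt n,h/n)$ preserves $n^2/h$, and its iteration ends with a few numbers of size $h/n^2$. A path escapes pruning only if its residue is that small. For the input this has probability $N^{-2}/\sqrt N$, which accounts for the exponent $5/2$.

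On the first descent nearly every step is a restart, and the map is $(n,h)\to(n/2,h/n)$ instead. Each sweep multiplies $n^2/h$ by a factor of order $N$. The search backtracks to a list of about $B$ numbers, so it gains one such factor for each sweep begun before that point. These gains are the steps of the staircase.

---

[1] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, New York, 1979).

[2] N. Karmarkar and R. M. Karp, *The differencing method of set partitioning*, technical report, University of California, Berkeley (1982).

[3] R. E. Korf, Artif. Intell. **106**, 181 (1998).

[4] I. P. Gent and T. Walsh, in *Proceedings of ECAI-96* (Wiley, 1996), p. 170.

[5] S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998).

[6] C. Borgs, J. Chayes and B. Pittel, Random Struct. Algorithms **19**, 247 (2001).

[7] S. Mertens, *The easiest hard problem: number partitioning*, arXiv:cond-mat/0310317.

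[8] B. Yakir, Math. Oper. Res. **21**, 85 (1996).

[9] S. Boettcher and S. Mertens, Eur. Phys. J. B **65**, 131 (2008).

[10] V. Chvátal, Oper. Res. **28**, 1402 (1980).

[11] M. K. Tural, *On the hardness of almost all subset sum problems by ordinary branch-and-bound*, arXiv:2001.01078.

[12] D. E. Knuth, Math. Comp. **29**, 121 (1975).

[13] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, J. Appl. Probab. **23**, 626 (1986).
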